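\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{method}{Method}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Ex}{E}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{Quantiles or nothing: what scale-free ordinal models can rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which summaries of two continuous latent distributions can be weakly ranked from ordinal data. We consider scale-free models: the latent shapes are unrestricted, and the thresholds are independent of the latent values and restricted only through finitely many moments of their percentile ranks.
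First, we show that quantiles form a complete class. For every non-constant index, with no continuity or monotonicity assumed, there is one quantile that is ranked whenever any such model and data rank the index. For every inequality index, meaning one that falls when the latent variable is halved, there is one interquantile range with the same property.
Second, we find how much disagreement about thresholds a comparison can withstand. Suppose the thresholds have the same distribution in both groups, and each varies over a range holding at most a share $m>0$ of either group. Suppose also that each gap between the ordinal distribution functions is smaller than the adjacent category probabilities. Then some non-constant index is ranked if and only if some gap has size at least $m$, and some inequality index is ranked if and only if such gaps occur with both signs.
We give consequences for inference and revisit published comparisons of general health.
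\end{abstract}

\section{Introduction}

Our results concern the limits of what ordinal data can say about latent welfare and inequality. A survey records whether health is ``fair'' or ``good,'' while the researcher wants to know which of two populations is healthier, or more unequal, according to some index of latent health.

Earlier work takes one index at a time. Bond and Lang (2019) show that latent means can almost never be ranked. Chen et al.\ (2022) propose medians instead. Kaplan and Zhao (2023), our starting point, show that with non-random thresholds a gap between two ordinal distribution functions ranks certain latent quantiles, and a crossing ranks certain interquantile ranges. Two questions remain. Could a better index succeed where these fail? And what is left when respondents disagree about where ``fair'' ends and ``good'' begins?

We answer the first question for all indices at once. Call an index \emph{ranked} if the same weak inequality between the two groups holds for every latent pair consistent with the data. Consider models that leave the latent shapes free and restrict the thresholds only through finitely many moments of their percentile ranks. Then every non-constant index has an associated quantile that is ranked whenever the index is. This quantile depends on the index alone. It does not depend on the data, the number of categories, or the model of reporting. Likewise, every index that falls when the latent variable is halved has an associated interquantile range. Within these models, therefore, the two comparisons of Kaplan and Zhao are complete: where they fail, everything fails.

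This reduces the second question to a question about quantiles. Let thresholds be random, independent of the latent value, and identically distributed in the two groups. Let $m>0$ bound the share of either group lying within the range of any one threshold. When the ordinal gaps are smaller than the adjacent category probabilities, each interval of quantiles found by Kaplan and Zhao survives intact if its length is at least $m$, and disappears otherwise. If all of them disappear, no non-constant index is ranked. We also treat unrestricted disagreement. For example, if shares $a<b$ of two groups answer ``no'' to a binary question, then some non-constant index is ranked if and only if $\sqrt a+\sqrt{1-b}\le1$.

The closest results in spirit come from social choice. Gevers (1979) and Roberts (1980) derive positional dictatorships from ordinal comparability, and Chambers (2007, 2009) characterizes quantiles by monotonicity and equivariance to increasing transformations. Those results impose invariance on the welfare criterion. Here the criterion is arbitrary, and only the information is invariant. Our proof chains together latent pairs that each fit the data until they form a cycle. This recalls the non-transitive dice of Steinhaus and Trybu\l a (1959) and Usiskin (1964). The main lemma is analogous to results on open subsemigroups of Lie groups (San Martin and Tonelli, 1995), although we use none of them.

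Our setting differs from work that attaches unknown scores to the categories, such as Allison and Foster (2004), Schr\"oder and Yitzhaki (2017), and Kaiser and Lepinteur (2025), because latent values may differ within a category. Goff (2022) allows unrestricted heterogeneity in reporting and shows that regressions recover positively weighted averages of latent effects. Those weights depend on the unknown thresholds, whereas we ask about an index chosen by the researcher. Cardinal assumptions, such as latent normality, are outside our framework.

Section~\ref{sec:ID} gives the identification results, Section~\ref{sec:CS} their consequences for inference, and Section~\ref{sec:emp} an illustration. All proofs are in Appendix~\ref{sec:pf}. We abbreviate cumulative distribution function (CDF), confidence set (CS), and probability--probability (P--P).

\section{Identification of latent rankings}\label{sec:ID}

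Section~\ref{sec:setting} describes the models. Sections~\ref{sec:between} and~\ref{sec:within} contain the two main theorems, and Section~\ref{sec:random} applies them to random thresholds.

\subsection{Setting and assumptions}\label{sec:setting}

Let $\cF$ be the set of continuous, strictly increasing CDFs on $\mathbb R$ whose moment generating function is finite everywhere. The tail condition only serves to make familiar indices finite. Write $Q_F=F^{-1}$.

\begin{assumption}\label{a:ordinal}
The latent variables $X^*$ and $Y^*$ have CDFs $F,G\in\cF$. The thresholds $\Gamma_1\le\dots\le\Gamma_{J-1}$ and $\Gamma'_1\le\dots\le\Gamma'_{J-1}$ are real random variables independent of $(X^*,Y^*)$. The reports $X,Y\in\{1,\dots,J\}$ satisfy $X\le j$ iff $X^*\le\Gamma_j$, and $Y\le j$ iff $Y^*\le\Gamma_j'$. Every category has positive probability in both groups.
\end{assumption}

The data reveal the ordinal CDFs and their gaps,
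\begin{equation}\label{eq:data}
a_j=\Pr(X\le j)=\Ex F(\Gamma_j),\qquad b_j=\Pr(Y\le j)=\Ex G(\Gamma_j'),\qquad d_j=b_j-a_j ,
\end{equation}
for $j=1,\dots,J-1$. Given further restrictions on the thresholds, the \emph{identified set} $\cI\subseteq\cF\times\cF$ consists of the pairs $(F,G)$ for which some admissible threshold distribution satisfies \eqref{eq:data}.

The P--P curve of a pair is $R=G\circ Q_F$. It belongs to the group $\cH$ of increasing bijections of $(0,1)$, and
\begin{equation}\label{eq:PP}
Q_F(\tau)\ge Q_G(\tau)\iff R(\tau)\ge\tau .
\end{equation}
With common non-random thresholds, the data say exactly that $R(a_j)=b_j$ for each $j$. Assumption~\ref{a:finite} keeps the one feature of that case that we need.

\begin{assumption}\label{a:finite}
The set $\cI$ is non-empty. For each $(F,G)\in\cI$ there is a finite set $E\subset(0,1)$ such that $\cI$ contains every pair in $\cF\times\cF$ whose P--P curve agrees with $G\circ Q_F$ on $E$.
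\end{assumption}

The set $E$ may depend on the pair and may be arbitrarily large. To see how general this is, let $Z$ be the vector of percentile ranks $F(\Gamma_j),G(\Gamma_j),F(\Gamma_j'),G(\Gamma'_j)$ for all $j$. A \emph{scale-free model} is an arbitrary family $\{\psi_\theta\}$ of bounded Borel functions, each with finitely many components. It admits a threshold distribution when $\Ex\psi_\theta(Z)=0$ for some $\theta$.

\begin{proposition}\label{res:models}
Under Assumption~\ref{a:ordinal}, every non-empty identified set of a scale-free model satisfies Assumption~\ref{a:finite}.
\end{proposition}

Because $\psi_\theta$ may contain indicators, this covers non-random thresholds, thresholds that are lower in one group, a bounded share of idiosyncratic respondents, and unrestricted random thresholds. Unions of sets satisfying Assumption~\ref{a:finite} also satisfy it. It therefore still holds when nonresponse or misclassification leaves $(a_j,b_j)_j$ known only to lie in a set.

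An \emph{index} is any function $T\colon\cF\to\mathbb R$. It is \emph{monotone} if $F\le G$ pointwise implies $T(F)\ge T(G)$. We say $\cI$ \emph{implies} an inequality if the inequality holds for all $(F,G)\in\cI$. The index is \emph{ranked} if $\cI$ implies $T(F)\ge T(G)$ or implies $T(F)\le T(G)$.

\subsection{Between-group inequality}\label{sec:between}

An example shows how all indices can fail together. Let $J=2$ and $(a_1,b_1)=(0.48,0.52)$, with a random threshold that has the same distribution in both groups. Take a latent pair whose P--P curve passes through
\[
(0.33,0.37),\quad(0.47,0.43),\quad(0.53,0.57),\quad(0.67,0.63).
\]
If a quarter of respondents put their threshold at the first point and the rest at the third, the data are $(0.48,0.52)$. If a quarter use the fourth point and the rest the second, the data are $(0.52,0.48)$. Hence $(F,G)$ and $(G,F)$ both belong to $\cI$, and any ranked index must tie them.

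In general no such swap exists. But if $(F_0,F_1),(F_1,F_2),\dots,(F_{n-1},F_n)$ all belong to $\cI$, then a ranked index moves in one direction along the chain. A ranked quantile is one obstacle to closing such a chain, since it can never move back. Theorem~\ref{res:between} shows that there is no other obstacle.

\begin{theorem}\label{res:between}
Let $T$ be a non-constant index, and let $\cI$ range over all sets satisfying Assumption~\ref{a:finite}.
\begin{enumerate}[(i)]
\item There exist $\tau\in(0,1)$ and $s\in\{-1,1\}$, depending only on $T$, such that every $\cI$ that implies $T(F)\ge T(G)$ also implies $sQ_F(\tau)\ge sQ_G(\tau)$.
\item Suppose $T$ is monotone and at least one $\cI$ implies $T(F)\ge T(G)$. Then there exist $0<u\le v<1$, depending only on $T$, such that every $\cI$ that implies $T(F)\ge T(G)$ also implies $Q_F(u)\ge Q_G(u)$ and $Q_F(v)\ge Q_G(v)$. Moreover, for all $F,G\in\cF$,
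\begin{equation}\label{eq:decisive}
Q_F(u)>Q_G(v)\implies T(F)\ge T(G).
\end{equation}
\end{enumerate}
\end{theorem}

The order of the quantifiers matters. The quantile is fixed before the questionnaire, the reporting model, and the data. A researcher who replaces $T$ by that quantile never loses a ranking. The class of quantiles also cannot be reduced, since a binary question with a common non-random threshold and $a_1=b_1=\tau$ ranks the $\tau$-quantile and no other.

Part (ii) also tells us which measures of location can ever be ranked. Call $T$ \emph{location-equivariant} if adding a constant to the latent variable adds the same constant to $T$.

\begin{corollary}\label{res:sandwich}
Let $T$ be monotone and location-equivariant. Some $\cI$ satisfying Assumption~\ref{a:finite} implies $T(F)\ge T(G)$ if and only if there are $0<u\le v<1$ and $\kappa\in\mathbb R$ with
\[
Q_F(u)+\kappa\le T(F)\le Q_F(v)+\kappa\qquad\text{for all }F\in\cF .
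\]
\end{corollary}

Trimmed means satisfy this condition. The mean does not, so the conclusion of Bond and Lang (2019) holds in every scale-free model.

\subsection{Within-group inequality}\label{sec:within}

Call $D$ an \emph{inequality index} if halving the latent variable lowers it: $D(F(2\,\cdot))<D(F)$ for all $F\in\cF$. Examples are the variance, the Gini mean difference, the median absolute deviation, and every interquantile range. The Gini coefficient is included by taking $X^*$ to be the logarithm of the variable of interest.

The intuition again involves chains. Suppose $X^*$ is known to be higher at a low quantile and lower at a high quantile. Then the range between those quantiles can only widen along a chain. We show that without such a pair of quantiles, some chain leads from a distribution to a half-sized copy of itself. No inequality index can weakly rise at every step of that chain.

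\begin{theorem}\label{res:within}
For every inequality index $D$ there exist $0<\tau_1<\tau_2<1$, depending only on $D$, with the following property. Every $\cI$ that satisfies Assumption~\ref{a:finite} and implies $D(F)\le D(G)$ also implies
\[
Q_G(\tau_1)\le Q_F(\tau_1)<Q_F(\tau_2)\le Q_G(\tau_2),
\]
and hence $Q_F(\tau_2)-Q_F(\tau_1)\le Q_G(\tau_2)-Q_G(\tau_1)$.
\end{theorem}

Kaplan and Zhao (2023) let all thresholds of one group be shifted by an unknown constant. This enlarges $\cI$ by translations of $G$, so it does not affect the ranking of any location-invariant index.

The proofs of Theorems~\ref{res:between}(i) and~\ref{res:within} use only two properties of $\cF$: it is closed under rescaling, and it can interpolate finitely many points. Requiring smooth latent densities would therefore change neither result.

The two theorems direct attention to the sets
\[
\cT_X=\{\tau:\cI\text{ implies }Q_F(\tau)\ge Q_G(\tau)\},\qquad
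\cT_Y=\{\tau:\cI\text{ implies }Q_F(\tau)\le Q_G(\tau)\}.
\]

\begin{corollary}\label{res:iff}
Let Assumption~\ref{a:finite} hold.
\begin{enumerate}[(i)]
\item Some non-constant index is ranked iff $\cT_X\cup\cT_Y\ne\emptyset$.
\item $\cI$ implies $T(F)\ge T(G)$ for some non-constant monotone $T$ iff $\cT_X\neq\emptyset$.
\item $\cI$ implies $D(F)\le D(G)$ for some inequality index $D$ iff there are $\tau_1<\tau_2$ with $\tau_1\in\cT_X$ and $\tau_2\in\cT_Y$.
\end{enumerate}
\end{corollary}

\subsection{Random thresholds}\label{sec:random}

We now compute $\cT_X$ and $\cT_Y$ when respondents disagree about the thresholds.

\begin{assumption}\label{a:m}
For a given $m\in[0,1]$ and each $j$, each of $F(\Gamma_j)$, $G(\Gamma_j)$, $F(\Gamma_j')$, and $G(\Gamma_j')$ lies almost surely in some closed interval of length $m$.
\end{assumption}

For example, $m=0.1$ says that at most a tenth of either population has health that some respondents would call at most ``fair'' and others in their group at least ``good.'' The value $m=0$ gives non-random thresholds, and $m=1$ imposes nothing. We link the groups in one of two ways.

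\begin{assumption}\label{a:same}
The groups share one threshold distribution: $\Gamma_j'=\Gamma_j$ for all $j$.
\end{assumption}

\begin{assumption}\label{a:lower}
The thresholds for $Y$ are stochastically lower: $\Gamma_j'\le\Gamma_j$ for all $j$.
\end{assumption}

Assumption~\ref{a:lower} is the random version of the between-group assumption of Kaplan and Zhao (2023). All three assumptions define scale-free models. In each result below, $\cI$ is the identified set under exactly the assumptions listed.

Under Assumption~\ref{a:same}, the observed point $(a_j,b_j)$ is an average of points on the P--P curve and need not lie on the curve. If the averaged points are far enough apart, the curve can dip below the diagonal between them. Theorem~\ref{res:sets} says how far is enough. An interval $[a,b]$ with $a>b$ is empty.

\begin{theorem}\label{res:sets}
Let Assumptions~\ref{a:ordinal} and~\ref{a:m} hold.
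\begin{enumerate}[(i)]
\item Let Assumption~\ref{a:same} hold. Suppose that whenever $|d_j|<m$, the value $|d_j|$ is also smaller than the probabilities of categories $j$ and $j+1$ in both groups. Then
\[
\cT_X=\bigcup_{j:\,d_j\ge m}[a_j,b_j],\qquad \cT_Y=\bigcup_{j:\,d_j\le-m}[b_j,a_j].
\]
\item Let Assumption~\ref{a:lower} hold and $m>0$. Then, for any data, $\cT_Y=\emptyset$ and
\begin{equation}\label{eq:TX}
\cT_X=\bigcup_{j=1}^{J-1}\Bigl\{\tau\in[a_j,b_j]:\frac{\tau-a_j}{\min(m,\tau)}+\frac{b_j-\tau}{\min(m,1-\tau)}\ge1\Bigr\}.
\end{equation}
\item The conclusion of (ii) also holds under Assumption~\ref{a:same} if $m=1$ and $d_j\ge0$ for all $j$.
\end{enumerate}
\end{theorem}

Corollary~\ref{res:iff} turns these statements about quantiles into statements about every index.

\begin{corollary}\label{res:frontier}
In the setting of Theorem~\ref{res:sets}(i):
\begin{enumerate}[(a)]
\item some non-constant index is ranked iff $m\le\max_j|d_j|$;
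\item $\cI$ implies $D(F)\le D(G)$ for some inequality index $D$ iff there are $j<k$ with $m\le\min(d_j,-d_k)$.
\end{enumerate}
In the setting of Theorem~\ref{res:sets}(ii) with $m=1$, or of Theorem~\ref{res:sets}(iii):
\begin{enumerate}[(a),start=3]
\item some non-constant index is ranked iff $\sqrt{a_j}+\sqrt{1-b_j}\le1$ for some $j$;
\item the median is ranked iff $d_j\ge1/2$ for some $j$.
\end{enumerate}
\end{corollary}

When $a_j=1-b_j$, condition (c) reads $b_j\ge3/4$. This is the constant that Usiskin (1964) found for non-transitive dice.

The data are not empty of content when no index is ranked. If $d_j>0$, then under Assumption~\ref{a:same} or~\ref{a:lower} some threshold value $t$ has $G(t)-F(t)\ge d_j$. Thus $Q_F>Q_G$ on $(F(t),G(t)]$, an interval of length at least $d_j$. What is lost is the location of that interval. Such a statement can hold in both directions at once, so it cannot order populations.

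For within-group inequality, even this weaker kind of evidence can fail when disagreement is unrestricted. Theorem~\ref{res:crossing} gives the exact condition, in terms of
\[
\lambda=\min_j\frac{a_j}{b_j}+\min_j\frac{1-a_j}{1-b_j}.
\]

\begin{theorem}\label{res:crossing}
Let Assumptions~\ref{a:ordinal} and~\ref{a:same} hold. If $\lambda\le1$, then every pair in $\cI$ has some interquantile range, possibly depending on the pair, that is strictly wider for $Y^*$. If $\lambda>1$, then for every $\rho>1$ the set $\cI$ contains a pair in which $Y^*$ is distributed as $X^*/\rho$.
\end{theorem}

Thus, unless some ordinal tail probability of $Y$ is at least twice that of $X$, the apparently more polarized group may have an arbitrarily small fraction of the other group's latent spread.

\section{Tests and confidence sets for latent rankings}\label{sec:CS}

Because the quantiles in Theorems~\ref{res:between} and~\ref{res:within} do not depend on the data, completeness carries over to finite samples. Any valid test for an index is already a valid test for a quantile, so changing the index cannot buy power.

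\begin{theorem}\label{res:tests}
Fix a scale-free model under Assumption~\ref{a:ordinal}. Suppose the distribution of the sample depends only on $(a_j,b_j)_j$, as with two independent iid samples.
\begin{enumerate}[(i)]
\item With $T,\tau,s$ as in Theorem~\ref{res:between}(i), every level-$\alpha$ test of $H_0\colon T(F)<T(G)$ has level $\alpha$ for $H_0\colon sQ_F(\tau)<sQ_G(\tau)$.
\item With $D,\tau_1,\tau_2$ as in Theorem~\ref{res:within}, every level-$\alpha$ test of $H_0\colon D(F)>D(G)$ has level $\alpha$ for $H_0\colon Q_F(\tau_2)-Q_F(\tau_1)>Q_G(\tau_2)-Q_G(\tau_1)$.
\end{enumerate}
\end{theorem}

The inner CS of Kaplan and Zhao (2023) adapts to random thresholds by discarding its short intervals.

\begin{method}\label{meth:CS}
Take upper confidence limits $\hat a_j^U$ and lower confidence limits $\hat b_j^L$ that cover all $a_j$ and $b_j$ jointly with probability at least $1-\alpha+o(1)$. Let $\hat\cT_X(m)$ be the union of the intervals $[\hat a_j^U,\hat b_j^L]$ for which $\hat b_j^L-\hat a_j^U\ge m$.
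\end{method}

\begin{proposition}\label{res:CS}
Let $\cT_X(m)$ be the set $\cT_X$ under Assumptions~\ref{a:ordinal} and~\ref{a:m} together with Assumption~\ref{a:same} or~\ref{a:lower}. Then Method~\ref{meth:CS} satisfies
\[
\Pr\{\hat\cT_X(m)\subseteq\cT_X(m)\text{ for all }m\in[0,1]\}\ge1-\alpha+o(1).
\]
\end{proposition}

In particular, $\max_j(\hat b_j^L-\hat a_j^U)$, when non-negative, is a lower confidence bound for the amount of disagreement that the between-group comparison can withstand.

\section{Empirical illustrations}\label{sec:emp}

We revisit the three comparisons of five-category general health in Table~1 of Kaplan and Zhao (2023), treating their estimates as population values. In all three, every gap is smaller than the adjacent category probabilities. Corollary~\ref{res:frontier}(a,b) therefore applies for every $m$.

\begin{table}[htbp]
\centering\small
\caption{Largest $m$ at which an index is ranked, under Assumption~\ref{a:same}.}\label{tab:health}
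\begin{tabular}{lrrrrcc}
\toprule
$X$ / $Y$ & $d_1$ & $d_2$ & $d_3$ & $d_4$ & Non-constant & Inequality\\
\midrule
2006 / 2008, men in poverty & 0.0046 & 0.0096 & $-0.0068$ & $-0.0352$ & 0.0352 & 0.0096\\
High / low education & 0.0126 & 0.0471 & 0.0948 & 0.0304 & 0.0948 & none\\
White / Black & 0.0065 & 0.0346 & 0.0847 & 0.0402 & 0.0847 & none\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:health} shows that the education comparison is the most robust. The high-education group is weakly healthier from about the 30th to the 39th percentile as long as $m\le0.0948$. For any larger $m$, no non-constant index is ranked. The 90\% inner CSs that Kaplan and Zhao report give lower confidence bounds for the critical $m$ of $0.083$ for education and $0.070$ for race.

The evidence of rising inequality among men in poverty is more delicate. Once $m$ exceeds $0.0096$, no inequality index is ranked. With unrestricted disagreement, $\lambda\approx0.905+0.893>1$. By Theorem~\ref{res:crossing}, the same data are then consistent with latent dispersion having fallen by any factor.

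\section{Conclusion}

In scale-free ordinal models, every ranking by a non-constant index entails a ranking by a fixed quantile, and every ranking by an inequality index entails a ranking by a fixed interquantile range. Whether such a model can rank anything is therefore settled by computing $\cT_X$ and $\cT_Y$. If both are empty, progress requires more data or stronger assumptions, because a different index cannot help.

We have computed these sets for all data under Assumption~\ref{a:lower}. Under Assumption~\ref{a:same} we have computed them only in the cases of Theorem~\ref{res:sets}(i) and (iii). Theorems~\ref{res:between} and~\ref{res:within} apply to the remaining cases, but we have no closed form there.

\appendix
\section{Proofs of Results}\label{sec:pf}

Products of members of $\cH$ denote composition, and members of $\cH$ are extended to fix $0$ and $1$. For finite sets, $E<V$ means $\max E<\min V$. Call $g\in\cH$ \emph{repelling} if, for some $c\in(0,1)$, we have $g(x)<x$ on $(0,c)$ and $g(x)>x$ on $(c,1)$.

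We use three interpolation facts.
\begin{enumerate}[(1)]
\item A strictly increasing map from a finite subset of $\mathbb R$ into $(0,1)$ extends to a member of $\cF$.
\item Finitely many points of $(0,1)^2$, strictly increasing in both coordinates, lie on the graph of a member of $\cH$. They also lie on the P--P curve of a pair in $\cF\times\cF$.
\item If in (2) no point is on the diagonal, and all points below it precede all points above it, then the member of $\cH$ can be taken repelling. To see this, insert a diagonal point between the two groups of points, add a point to either group if it is empty, and interpolate linearly.
\end{enumerate}

\begin{proof}[\bfseries Proof of Proposition~\ref{res:models}]
Let $(F,G)\in\cI$, with a threshold distribution that satisfies \eqref{eq:data} and $\Ex\psi_\theta(Z)=0$. The mean of a bounded random vector with values in a set $C\subseteq\mathbb R^n$ is a convex combination of finitely many points of $C$ (Richter, 1957). Hence a finitely supported distribution of ordered threshold vectors satisfies the same equations.

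Let $E$ be the set of values $F(t)$, where $t$ runs over all coordinates of all its support points. Suppose $(\tilde F,\tilde G)$ has the same P--P curve as $(F,G)$ on $E$. Replace each $t$ by $\tilde t=Q_{\tilde F}(F(t))$. This preserves order, and $\tilde F(\tilde t)=F(t)$ and $\tilde G(\tilde t)=G(t)$. The distribution of $Z$ is unchanged, so $(\tilde F,\tilde G)\in\cI$.
\end{proof}

The next lemma is the core of the paper. Given $\cS\subseteq\cH$, a \emph{certificate} for $R\in\cS$ is a non-empty finite set $E\subset(0,1)$ such that every member of $\cH$ agreeing with $R$ on $E$ belongs to $\cS$.

\begin{lemma}\label{lem:main}
Let $\cS\subseteq\cH$ be non-empty and closed under composition, and let each of its members have a certificate. Define
\[
S^+=\{\tau\in(0,1):R(\tau)\ge\tau\ \forall R\in\cS\},\qquad S^-=\{\tau\in(0,1):R(\tau)\le\tau\ \forall R\in\cS\}.
\]
These sets are compact, and the following hold.
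\begin{enumerate}[(i)]
\item If $S^-=S^+=\emptyset$, then $\cS=\cH$.
\item If $S^-=\emptyset\ne S^+$, then $\cS$ contains every $g\in\cH$ with $g(\min S^+)>\max S^+$.
\item If there are no $\tau_1<\tau_2$ with $\tau_1\in S^+$ and $\tau_2\in S^-$, then $\cS$ contains a repelling map.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $R_0\in\cS$ with certificate $E$, and let $V=R_0(E)$. The sets $S^\pm$ are closed in $(0,1)$. If $\tau<\min(E\cup V)$ or $\tau>\max(E\cup V)$, then maps agreeing with $R_0$ on $E$ can move $\tau$ either way. Hence $S^\pm$ are compact.

\emph{Step 1: orbits.} For every $x\in(0,1)$, with $R$ ranging over $\cS$,
\begin{equation}\label{eq:orbits}
\begin{aligned}
\sup R(x)&\in S^-\cup\{1\},&\qquad \inf R(x)&\in S^+\cup\{0\},\\
\sup R^{-1}(x)&\in S^+\cup\{1\},& \inf R^{-1}(x)&\in S^-\cup\{0\}.
\end{aligned}
\end{equation}
For the first claim, let $y=\sup R(x)<1$. If $R'(y)>y$ for some $R'\in\cS$, then by continuity $R'R(x)>y$ whenever $R(x)$ is close enough to $y$. This contradicts $R'R\in\cS$, so $y\in S^-$. The second claim is symmetric. The last two follow in the same way, since the inverses are also closed under composition.

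\emph{Step 2: if $S^-=\emptyset$, then $\cS$ contains every $h\in\cH$ with $h(E)>V$.} By \eqref{eq:orbits} there is $B\in\cS$ with $B(V)>E$. Prescribe
\[
R_1=B^{-1}R_0^{-1}h\ \text{ on }h^{-1}(V),\qquad R_1=R_0\ \text{ on }E .
\]
The two domains satisfy $h^{-1}(V)<E$, and their images satisfy $B^{-1}(E)<V$. The prescription is therefore strictly increasing and extends to some $R_1\in\cH$. Since $R_1$ agrees with $R_0$ on $E$, it belongs to $\cS$.

Let $R_2=hR_1^{-1}B^{-1}$. For $e\in E$ we have $R_1(h^{-1}R_0(e))=B^{-1}(e)$, so $R_2(e)=R_0(e)$. Thus $R_2\in\cS$, and $h=R_2BR_1\in\cS$.

\emph{Step 3: parts (i) and (ii).} Let $g\in\cH$ be arbitrary in case (i), and as stated in case (ii). In either case there are $u',v'\in(0,1)$ such that $g(u')>v'$, while $u'$ is below and $v'$ is above every point of $S^+$. By \eqref{eq:orbits} there are $A,C\in\cS$ with $A^{-1}(\min E)>u'$ and $C(\max V)<v'$. Then $h=C^{-1}gA^{-1}$ satisfies
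\[
h(\min E)>C^{-1}(g(u'))>C^{-1}(v')>\max V .
\]
Step 2 gives $h\in\cS$, so $g=ChA\in\cS$.

\emph{Step 4: part (iii), first case.} Let $c^-=\max(S^-\cup\{0\})$ and $c^+=\min(S^+\cup\{1\})$. The hypothesis gives $c^-\le c^+$. Note that for any $A\in\cS$, the set $A^{-1}(E)$ is a certificate for $R_0A$. Indeed, if $g$ agrees with $R_0A$ on that set, then $gA^{-1}$ agrees with $R_0$ on $E$, so $g=(gA^{-1})A\in\cS$.

Suppose $c^-<c^+$. Choose $\varepsilon>0$ so that $N=(c^-,c^-+\varepsilon)$ lies in $(0,1)$ and contains no point of $V$. By \eqref{eq:orbits}, choose $A\in\cS$ with $A^{-1}(\min E)>c^-$, and then $B\in\cS$ with $B^{-1}A^{-1}(\max E)<c^-+\varepsilon$. Since $B^{-1}(c^-)\ge c^-$, the set $E'=(AB)^{-1}(E)$ lies in $N$.

The map $W=R_0AB$ has certificate $E'$ and sends it onto $V$, which avoids $N$. For $e\in E'$, either $W(e)\le c^-<e$ or $W(e)\ge c^-+\varepsilon>e$. Points of the first kind precede points of the second because $W$ is increasing. By interpolation fact (3), a repelling map agrees with $W$ on $E'$, and it belongs to $\cS$.

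\emph{Step 5: part (iii), second case.} Suppose $c^-=c^+=c$. By compactness $c\in(0,1)$, so $c\in S^+\cap S^-$ and every member of $\cS$ fixes $c$. Choose $x\in(0,c)$ above all points of $V\cap(0,c)$. By \eqref{eq:orbits}, choose $A\in\cS$ with $A^{-1}(\min E)>x$. Every point $e<c$ of the certificate $A^{-1}(E)$ then satisfies $R_0A(e)<x<e$.

Interpolating $R_0A$ from this certificate, we obtain $W_1\in\cS$ that fixes $c$ and has two properties. First, $W_1(y)<y$ on $(0,c)$. Second, $W_1$ is the identity on $(c,1)$ outside a compact interval $[l,l']\subset(c,1)$, which it maps onto itself. Symmetrically, there is $W_2\in\cS$ with $W_2(y)>y$ on $(c,1)$ that is the identity on $(0,c)$ outside a compact interval $[k,k']\subset(0,c)$, which it maps onto itself.

The iterates of $W_1$ tend to $0$ on $(0,c)$, and those of $W_2$ tend to $1$ on $(c,1)$. Choose $n$ with $W_1^n(k')<k$ and $W_2^n(l)>l'$, and let $g=W_2^nW_1^n\in\cS$.

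Let $y<c$. If $W_1^n(y)\notin[k,k']$, then $g(y)=W_1^n(y)<y$. Otherwise $y>k'\ge g(y)$. Now let $y>c$. If $y\notin[l,l']$, then $g(y)=W_2^n(y)>y$. Otherwise $g(y)\ge W_2^n(l)>l'\ge y$. Thus $g$ is repelling.
\end{proof}

For an index $T$, let $\cS_T$ be the set of $R\in\cH$ for which some non-empty finite set $E$ has the property
\begin{equation}\label{eq:ST}
F,G\in\cF\ \text{ and }\ G\circ Q_F=R\text{ on }E\quad\implies\quad T(F)\ge T(G).
\end{equation}

\begin{lemma}\label{lem:ST}
The set $\cS_T$ is closed under composition, and each of its members has a certificate. If $\cI$ satisfies Assumption~\ref{a:finite} and implies $T(F)\ge T(G)$, then the P--P curve of every pair in $\cI$ belongs to $\cS_T$.
\end{lemma}

\begin{proof}
Property \eqref{eq:ST} involves $R$ only on $E$, so $E$ is a certificate. The last claim follows by taking the set $E$ from Assumption~\ref{a:finite}, enlarged if it is empty.

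Let $R_1,R_2\in\cS_T$ satisfy \eqref{eq:ST} with sets $E_1,E_2$, and let $E=E_1\cup R_1^{-1}(E_2)$. Suppose $G\circ Q_F=R_2R_1$ on $E$. Choose $H\in\cF$ with $H(Q_F(e))=R_1(e)$ for $e\in E$. Then $H\circ Q_F=R_1$ on $E_1$. Also $Q_H(R_1(e))=Q_F(e)$ for $e\in E$, so $G\circ Q_H=R_2$ on $E_2$. Hence $T(F)\ge T(H)\ge T(G)$, and $R_2R_1\in\cS_T$.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $g$ be repelling, $E\subset(0,1)$ finite, and $\rho>1$. There is $F\in\cF$ such that $G=F(\rho\,\cdot)$ satisfies $G\circ Q_F=g$ on $E$.
\end{lemma}

\begin{proof}
Let $c$ be the fixed point of $g$ in $(0,1)$, and choose $0<y_-<c<y_+<1$. Let $F_0$ map $[1,2]$ linearly onto $[y_+,g(y_+)]$ and $[-2,-1]$ linearly onto $[g(y_-),y_-]$, increasing in both cases. Extend it by $F_0(0)=c$ and $F_0(2^nx)=g^n(F_0(x))$ for $n\in\mathbb Z$. Forward iterates of $y_-$ and $y_+$ tend to $0$ and $1$, and backward iterates tend to $c$. Thus $F_0$ is a continuous, strictly increasing CDF with $F_0(2x)=g(F_0(x))$.

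Let $F_1(x)=F_0(\operatorname{sgn}(x)|x|^{p})$, where $\rho^p=2$. Then $F_1(\rho x)=g(F_1(x))$. Take any $F\in\cF$ that agrees with $F_1$ at the points $F_1^{-1}(e)$ and $\rho F_1^{-1}(e)$ for $e\in E$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{res:between}]
(i) If $\cS_T$ is empty, then by Lemma~\ref{lem:ST} no $\cI$ implies $T(F)\ge T(G)$, and any $(\tau,s)$ will do. Otherwise apply Lemma~\ref{lem:main} to $\cS_T$. If $S^+=S^-=\emptyset$, then $\cS_T=\cH$. This gives $T(F)\ge T(G)$ for all $F,G\in\cF$, so $T$ is constant, a contradiction. We can therefore take $\tau\in S^+$ and $s=1$, or $\tau\in S^-$ and $s=-1$. These sets depend only on $T$. The claim follows from Lemma~\ref{lem:ST} and \eqref{eq:PP}.

(ii) Now $\cS_T$ is non-empty. Let $R\in\cS_T$ satisfy \eqref{eq:ST} with set $E$, and let $R'(x)=\max(R(x),\sqrt x)$. Suppose $G\circ Q_F=R'$ on $E$. Choose $H_0\in\cF$ with $H_0\circ Q_F=R$ on $E$, and let $H=\min(H_0,G)\in\cF$. Then $H\circ Q_F=R$ on $E$ and $H\le G$, so $T(F)\ge T(H)\ge T(G)$. Thus $R'\in\cS_T$, which shows $S^-=\emptyset$.

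As in (i), it follows that $S^+\neq\emptyset$. Let $u=\min S^+$ and $v=\max S^+$. Lemma~\ref{lem:ST} and \eqref{eq:PP} give the two quantile rankings. If $Q_F(u)>Q_G(v)$, then $g=G\circ Q_F$ has $g(u)>v$. Lemma~\ref{lem:main}(ii) gives $g\in\cS_T$, which proves \eqref{eq:decisive}.
\end{proof}

\begin{proof}[\bfseries Proof of Corollary~\ref{res:sandwich}]
A location-equivariant index is non-constant. If some $\cI$ implies $T(F)\ge T(G)$, then \eqref{eq:decisive} holds. Given any $F$ and $G$, translate $G$ so that its $v$-quantile equals $Q_F(u)-\varepsilon$, apply \eqref{eq:decisive}, and let $\varepsilon\downarrow0$. This gives
\[
T(G)-Q_G(v)\le T(F)-Q_F(u).
\]
Take $\kappa$ to be the supremum of the left side over $G$.

Conversely, take $J=2$, a common non-random threshold $\gamma$, and $(a_1,b_1)=(u,v)$. Every pair in $\cI$ has $Q_F(u)=\gamma=Q_G(v)$ for some $\gamma$, so $T(F)\ge\gamma+\kappa\ge T(G)$.
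\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{res:within}]
Let $T=-D$. If $\cS_T$ is empty, the claim is vacuous. Otherwise, suppose $\cS_T$ contains a repelling map $g$, satisfying \eqref{eq:ST} with set $E$. Lemma~\ref{lem:scale} with $\rho=2$ then gives $F\in\cF$ with $D(F)\le D(F(2\,\cdot))$, a contradiction. By Lemma~\ref{lem:main}(iii), there are $\tau_1<\tau_2$ with $\tau_1\in S^+$ and $\tau_2\in S^-$. They depend only on $D$. Lemma~\ref{lem:ST} and \eqref{eq:PP} finish the proof.
\end{proof}

\begin{proof}[\bfseries Proof of Corollary~\ref{res:iff}]
Necessity follows from Theorem~\ref{res:between}(i) applied to $T$ or $-T$, from Theorem~\ref{res:between}(ii), and from Theorem~\ref{res:within}, respectively. For sufficiency, quantiles are non-constant monotone indices, and interquantile ranges are inequality indices.
\end{proof}

Two of the remaining proofs start from a staircase, which is not strictly increasing. The next lemma converts it into a P--P curve. Write $p_j=(a_j,b_j)$ and
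\[
L_\varepsilon(x,y)=\bigl(2\varepsilon+(1-5\varepsilon)x+\varepsilon y,\ \ \varepsilon+\varepsilon x+(1-3\varepsilon)y\bigr),\qquad
(\tilde a_j,\tilde b_j)=L_\varepsilon^{-1}(p_j).
\]
For small $\varepsilon>0$, the points $(\tilde a_j,\tilde b_j)$ lie in $(0,1)^2$, increase in both coordinates, and are arbitrarily close to the $p_j$. Let $\langle x\rangle=\min(1,\max(0,x))$.

\begin{lemma}\label{lem:stairs}
Let $\varepsilon>0$ be small, and let $z_0=(0,0)\le z_1\le\dots\le z_n=(1,1)$ be distinct points, ordered coordinatewise. Suppose numbers $s_{ij}\in[0,1]$ are non-increasing in $i$, non-decreasing in $j$, and satisfy $\sum_{i=1}^n s_{ij}(z_i-z_{i-1})=(\tilde a_j,\tilde b_j)$. Then the points $L_\varepsilon(z_i)$ lie in $(0,1)^2$ and strictly increase in both coordinates. Every pair whose P--P curve passes through them fits the data under Assumption~\ref{a:same}.
\end{lemma}

\begin{proof}
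The linear part of $L_\varepsilon$ has positive entries, with $L_\varepsilon(0,0)=(2\varepsilon,\varepsilon)$ and $L_\varepsilon(1,1)=(1-2\varepsilon,1-\varepsilon)$. This gives the first claim.

Let $t_i$ satisfy $(F(t_i),G(t_i))=L_\varepsilon(z_i)$. With $\xi$ uniform on $(0,1)$, let $N_j=\#\{i\ge1:\xi<s_{ij}\}$ and $\Gamma_j=t_{N_j}$. These thresholds are ordered, and $\Pr(N_j\ge i)=s_{ij}$. Thus $\Ex z_{N_j}=(\tilde a_j,\tilde b_j)$. Since $L_\varepsilon$ is affine, $\Ex(F(\Gamma_j),G(\Gamma_j))=p_j$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{res:sets}]
\emph{The displayed sets are ranked.} We use only Assumption~\ref{a:lower}, which Assumption~\ref{a:same} implies. Let $\tau\in[a_j,b_j]$, and put $A=F(\Gamma_j)$ and $B=G(\Gamma_j)=R(A)$. Then $\Ex A=a_j\le\tau$ and $\Ex B\ge b_j\ge\tau$. If $m=0$, then $R(\tau)\ge R(a_j)\ge b_j\ge\tau$.

Let $m>0$, and write $m^-=\min(m,\tau)$ and $m^+=\min(m,1-\tau)$. Suppose $R(\tau)<\tau$. Then always $A>\tau$ or $B<\tau$. The event $B\ge\tau$ has positive probability, and $A>\tau$ on it. Assumption~\ref{a:m} and $A>0$ therefore give $A>\tau-m^-$ almost surely. Likewise the event $A\le\tau$ has positive probability, so $B<\tau+m^+$ almost surely. In the sum
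\[
\frac{\tau-A}{m^-}+\frac{B-\tau}{m^+},
\]
both terms are below $1$ and at least one is negative. The sum is thus below $1$, and taking expectations gives $(\tau-a_j)/m^-+(b_j-\tau)/m^+<1$.

Hence the right side of \eqref{eq:TX} is contained in $\cT_X$. In particular, for every $m\in[0,1]$,
\begin{equation}\label{eq:suff}
d_j\ge m\implies[a_j,b_j]\subseteq\cT_X .
\end{equation}
It remains to find, for each other $\tau$, a pair in $\cI$ with $R(\tau)<\tau$, and to treat $\cT_Y$.

\emph{Part (i).} Suppose $\tau$ belongs to no interval $[a_j,b_j]$. Then $a_j\le\tau$ implies $b_j<\tau$. Some P--P curve through all the $p_j$ therefore has $R(\tau)<\tau$, and non-random thresholds fit the data.

Otherwise $\tau\in[a_j,b_j]$ for some $j$ with $0\le d_j<m$. Let $x=b_j-\tau+\eta$ and $y=\tau-a_j+\eta$. For small $\eta>0$, the sum $x+y=d_j+2\eta$ is below $m$ and below the four adjacent category probabilities. The points
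\[
z^-=p_j-(x,x),\qquad z^+=p_j+(y,y)
\]
then lie strictly between $p_{j-1}$ and $p_{j+1}$, where $p_0=(0,0)$ and $p_J=(1,1)$. Both coordinates of $z^-$ are below $\tau$, and both coordinates of $z^+$ are above $\tau$. So some P--P curve through $z^-$, $z^+$, and all $p_k$ with $k\ne j$ has $R(\tau)<\tau$.

Put threshold $j$ at $z^-$ with probability $y/(x+y)$ and at $z^+$ otherwise. Put each other threshold at its $p_k$. This fits the data and satisfies Assumption~\ref{a:m}. The formula for $\cT_Y$ follows by exchanging the groups.

\emph{Part (ii).} If $\tau$ is outside the right side of \eqref{eq:TX}, then each $j$ has $a_j>\tau$, or $b_j<\tau$, or $(b_j-\tau)/m^+<1-(\tau-a_j)/m^-$. Choose $0<u_0<\tau<u_1<1$ and $0<v_0<\tau<v_1<1$ with $u_1-u_0\le m$ and $v_1-v_0\le m$. Define
\[
s_j=\frac{a_j-u_0}{u_1-u_0},\qquad s_j'=\frac{b_j-v_0}{v_1-v_0}.
\]
Taking $(u_0,u_1,v_0,v_1)$ close enough to $(\tau-m^-,\tau,\tau,\tau+m^+)$, each $j$ has $a_j>u_1$, or $b_j<v_0$, or $s_j'<s_j$. In particular, $a_j<u_0$ implies $b_j<v_0$. We can therefore choose a pair with
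\[
R(u_0)=v_0,\quad R(\tau)<\tau,\quad R(u_1)=v_1,\quad R(a_j)\ge b_j\ \text{ whenever }a_j\notin[u_0,u_1].
\]

Let $t_i=Q_F(u_i)$ for $i=0,1$, and let $\xi$ be uniform on $(0,1)$. If $s_j\in[0,1]$, set $\Gamma_j=t_1$ when $\xi<s_j$ and $\Gamma_j=t_0$ otherwise. If $s_j\notin[0,1]$, set $\Gamma_j=Q_F(a_j)$. Define $\Gamma_j'$ in the same way from $s_j'$ and $Q_G(b_j)$. Both vectors are ordered, fit the data, and satisfy Assumption~\ref{a:m}. We check $\Gamma_j'\le\Gamma_j$ in three cases.
\begin{itemize}
\item If $a_j<u_0$, both thresholds are non-random, and $R(a_j)\ge b_j$.
\item If $a_j>u_1$, then $\Gamma_j\ge\max(t_1,Q_G(b_j))\ge\Gamma_j'$.
\item If $a_j\in[u_0,u_1]$, then either $b_j<v_0$, so that $\Gamma_j'<t_0\le\Gamma_j$, or $0\le s_j'<s_j\le1$.
\end{itemize}
This proves \eqref{eq:TX}.

For any $\tau$ there is also a pair with $R(\tau)>\tau$ and $R(a_j)\ge b_j$ for all $j$. It fits the data with $\Gamma_j'=Q_G(b_j)\le Q_F(a_j)=\Gamma_j$. Hence $\cT_Y=\emptyset$.

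\emph{Part (iii).} For $m=1$, membership in the $j$th set of \eqref{eq:TX} is equivalent to
\begin{equation}\label{eq:hyper}
\frac{a_j}{\tau}+\frac{1-b_j}{1-\tau}\le1 .
\end{equation}
Suppose this fails for all $j$. Since $a_j\le b_j$, for $v<\tau<u$ close to $\tau$ we have
\[
\frac{b_j}{v}>\frac{a_j}{u}>\frac{b_j-v}{1-v}>\frac{a_j-u}{1-u}\qquad\text{for all }j .
\]
The same inequalities hold for $(\tilde a_j,\tilde b_j)$ when $\varepsilon$ is small. Apply Lemma~\ref{lem:stairs} to the points $(0,0),(0,v),(u,v),(u,1),(1,1)$, with
\[
(s_{1j},s_{2j},s_{3j},s_{4j})=\Bigl(\Bigl\langle\frac{\tilde b_j}{v}\Bigr\rangle,\Bigl\langle\frac{\tilde a_j}{u}\Bigr\rangle,\Bigl\langle\frac{\tilde b_j-v}{1-v}\Bigr\rangle,\Bigl\langle\frac{\tilde a_j-u}{1-u}\Bigr\rangle\Bigr).
\]
The resulting curve passes through $L_\varepsilon(u,v)$. For small $\varepsilon$, the first coordinate of this point is above $\tau$ and the second is below $\tau$. Hence $R(\tau)<\tau$.

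To see that $\cT_Y=\emptyset$, use the construction from part (i) with the groups exchanged. It applies because a non-empty interval $[b_j,a_j]$ has length zero, which is below $m$ and below all category probabilities.
\end{proof}

\begin{proof}[\bfseries Proof of Corollary~\ref{res:frontier}]
Common non-random thresholds fit any data, so $\cI$ is non-empty. Proposition~\ref{res:models} and Corollary~\ref{res:iff} therefore apply, and (a) is immediate.

For (b), suppose $j<k$, $d_j\ge m$, and $d_k\le-m$. Then $a_j<a_k$, with $a_j\in\cT_X$ and $a_k\in\cT_Y$. Conversely, if $\tau_1\in[a_j,b_j]$, $\tau_2\in[b_k,a_k]$, and $\tau_1<\tau_2$, then $a_j<a_k$, so $j<k$.

For (c), the minimum over $\tau$ of the left side of \eqref{eq:hyper} is $(\sqrt{a_j}+\sqrt{1-b_j})^2$. For (d), set $\tau=1/2$ in \eqref{eq:hyper}.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{res:crossing}]
Suppose some pair in $\cI$ has no interquantile range that is strictly wider for $Y^*$. Then $Q_F-Q_G$ is non-decreasing. So for some $c\in[0,1]$ we have $R(x)\le x$ for $x\le c$ and $R(x)\ge x$ for $x\ge c$. Checking the two cases gives, for all $x\in(0,1)$,
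\[
x\ge cR(x),\qquad 1-x\ge(1-c)(1-R(x)).
\]
The first inequality is strict if $c<1$, and the second is strict if $c>0$. Substitute $x=F(\Gamma_j)$ and take expectations. Then $\min_j a_j/b_j\ge c$ and $\min_j(1-a_j)/(1-b_j)\ge1-c$, with at least one inequality strict. Thus $\lambda>1$, which proves the first claim.

Now let $\lambda>1$. Choose $c\in(0,1)$ with $a_j>cb_j$ and $1-a_j>(1-c)(1-b_j)$ for all $j$. For small $\varepsilon$ we then have $\tilde a_j/c>\tilde b_j>(\tilde a_j-c)/(1-c)$. Apply Lemma~\ref{lem:stairs} to the points $(0,0),(c,0),(c,1),(1,1)$, with
\[
(s_{1j},s_{2j},s_{3j})=\Bigl(\Bigl\langle\frac{\tilde a_j}{c}\Bigr\rangle,\ \tilde b_j,\ \Bigl\langle\frac{\tilde a_j-c}{1-c}\Bigr\rangle\Bigr).
\]
For small $\varepsilon$, the map $L_\varepsilon$ sends the first two points below the diagonal and the last two above it. A repelling map therefore passes through all four images. By Lemma~\ref{lem:scale}, so does the P--P curve of a pair $(F,F(\rho\,\cdot))$. That pair belongs to $\cI$.
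\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{res:tests}]
Suppose the true pair has $sQ_F(\tau)<sQ_G(\tau)$. By Proposition~\ref{res:models} and Theorem~\ref{res:between}(i), its identified set does not imply $T(F)\ge T(G)$. It therefore contains a pair with $T(\tilde F)<T(\tilde G)$. With suitable admissible thresholds, that pair generates the same distribution of the sample. The rejection probability is thus at most $\alpha$. Part (ii) follows in the same way from Theorem~\ref{res:within}.
\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{res:CS}]
Consider the event that $a_j\le\hat a_j^U$ and $\hat b_j^L\le b_j$ for all $j$. On this event, any interval retained in $\hat\cT_X(m)$ is contained in $[a_j,b_j]$ and has $d_j\ge m$. By \eqref{eq:suff}, it is contained in $\cT_X(m)$. The event does not depend on $m$.
\end{proof}

\section*{References}
\begingroup\small
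\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allison, R.~A. and J.~E. Foster (2004). Measuring health inequality using qualitative data. \emph{Journal of Health Economics} 23, 505--524.

Bond, T.~N. and K. Lang (2019). The sad truth about happiness scales. \emph{Journal of Political Economy} 127, 1629--1640.

Chambers, C.~P. (2007). Ordinal aggregation and quantiles. \emph{Journal of Economic Theory} 137, 416--431.

Chambers, C.~P. (2009). An axiomatization of quantiles on the domain of distribution functions. \emph{Mathematical Finance} 19, 335--342.

Chen, L.-Y., E. Oparina, N. Powdthavee and S. Srisuma (2022). Robust ranking of happiness outcomes: a median regression perspective. \emph{Journal of Economic Behavior and Organization} 200, 672--686.

Gevers, L. (1979). On interpersonal comparability and social welfare orderings. \emph{Econometrica} 47, 75--89.

Goff, L. (2022). Identifying causal effects with subjective ordinal outcomes. arXiv:2212.14622.

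Kaiser, C. and A. Lepinteur (2025). Measuring the unmeasurable? Systematic evidence on scale transformations in subjective survey data. arXiv:2507.16440, revised June 2026.

Kaplan, D.~M. and W. Zhao (2023). Comparing latent inequality with ordinal data. \emph{Econometrics Journal} 26, 189--214. Also arXiv:2501.05338.

Richter, H. (1957). Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl\"atter der Deutschen Gesellschaft f\"ur Versicherungsmathematik} 3, 147--162.

Roberts, K.~W.~S. (1980). Possibility theorems with interpersonally comparable welfare levels. \emph{Review of Economic Studies} 47, 409--420.

San Martin, L.~A.~B. and P.~A. Tonelli (1995). Semigroup actions on homogeneous spaces. \emph{Semigroup Forum} 50, 59--88.

Schr\"oder, C. and S. Yitzhaki (2017). Revisiting the evidence for cardinal treatment of ordinal variables. \emph{European Economic Review} 92, 337--358.

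Steinhaus, H. and S. Trybu\l a (1959). On a paradox in applied probabilities. \emph{Bulletin de l'Acad\'emie Polonaise des Sciences} 7, 67--69.

Usiskin, Z. (1964). Max--min probabilities in the voting paradox. \emph{Annals of Mathematical Statistics} 35, 857--862.
\endgroup

\end{document}
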